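# Accounting for unobserved covariates in high dimensional data with nonparametric sample correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-throughput biological data are often measured on correlated samples and confounded by latent factors. McKennan and Nicolae showed that adjusting for estimated factors can be as accurate as observing them, provided every residual covariance is a combination of a fixed number of known matrices. We ask only that each covariance lie within operator norm distance $\kappa$ of a known linear space. The space must satisfy a stability and an incoherence condition, and its dimension may be of order $n^2$. Consider $n$ samples, $p$ independent units with sub-Gaussian residuals, a known number of factors, bounded loadings, and bounded, sufficiently sparse effects. We construct an estimator that is asymptotically equivalent to weighted least squares with the factors observed whenever the weakest factor has strength $\gamma\gg n^{1/2}\kappa+(n/p)^{1/2}+n/p$. For factors with bounded entries, this covers arbitrary within-cluster covariances, gene-specific autoregressions, and nonstationary series whose covariances decay like $\mathrm{lag}^{-1-\alpha}$. In the last case the threshold is $n^{1/2-\alpha}+(n/p)^{1/2}+n/p$. A one-factor lower bound shows that it is exact when $p\to\infty$ and $\log p=o(n^{1/2})$.

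*Keywords:* latent factors, unwanted variation, correlated samples, weak factors, instrumental variables, minimax lower bounds

## 1. Introduction

Gene expression and DNA methylation are affected by batch, cell composition and other variables that are seldom recorded. When these are associated with the covariate of interest, they must be estimated and adjusted for. The natural benchmark is the *oracle* estimator that observes them. For independent samples, Wang et al. (2017) reached this benchmark with strong factors, and McKennan and Nicolae (2019) reached it with factors of widely varying strength. McKennan and Nicolae (2018), henceforth MN, extended it to correlated samples in their Theorem 3. McKennan (2020) later developed factor analysis for such data with sub-Gaussian residuals, very unequal strengths and some dependence between genes. Both papers assume that the residual covariance of gene $g$ is
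$$V_g=v_{g,1}B_1+\cdots+v_{g,b}B_b, \tag{1}$$
where $b$ is fixed and the $B_j$ are known.

A long time course shows why this is restrictive. If each gene follows its own autoregression, then neither the $V_g$ nor their average need have the form (1). MN raise this case as an open problem in their Discussion. The residuals may also be nonstationary, so that we know only
$$|(V_g)_{ij}|\le c(1+|i-j|)^{-1-\alpha} \tag{2}$$
for some unknown $\alpha>0$. Likewise, in a family or multi-tissue study, every gene may have a different covariance in every cluster. We ask how much must be known about the $V_g$ for adjustment to remain as accurate as the oracle.

Our answer is in terms of the strength $\gamma$ of the weakest factor, scaled so that pervasive factors have $\gamma\asymp n$. Suppose the $V_g$ lie within distance $\kappa$ of a known linear space. Under the regularity, incoherence and sparsity conditions of Section 3.1, and with the number of factors known, we match the oracle whenever
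$$\gamma\gg n^{1/2}\kappa+(n/p)^{1/2}+n/p. \tag{3}$$
We also prove that (3) is necessary for three nonparametric covariance classes, already with one factor, when $p\to\infty$ and $\log p=o(n^{1/2})$. Even under (1), where $\kappa=0$, our conditions are weaker than those of MN.

| | MN, Theorem 3 | Theorem 2 below |
|---|---|---|
| Covariance | model (1) | near a space of dimension up to order $n^2$ |
| Residuals | Gaussian | sub-Gaussian |
| Strength, when $\kappa=0$ | $\gamma\gtrsim1$, $\gamma\gg n^{3/2}/p$, $n\ll p$ | $\gamma\gg(n/p)^{1/2}+n/p$ |
| Strengths of different factors | comparable and separated | neither is required |
| Fraction of non-null effects | $o(\gamma n^{-3/2})$ | $o\{\gamma n^{-1}\min(n,\log p)^{-1/2}\}$ |

Two other lines of work are close to ours. Principal components tolerate general noise correlation, but their theory requires the factor strength to diverge relative to the noise (Bai and Ng, 2023; Fan et al., 2024). Condition (3) permits $\gamma\to0$. Heteroskedastic PCA handles weaker signals by discarding and imputing the diagonal of a covariance matrix (Zhang et al., 2022). Yan et al. (2024) give its distribution theory for independent noise entries, and Zhou and Chen (2023) and Li and Shkolnik (2024) remove its dependence on the condition number.

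We borrow several devices. The imputation idea is that of Zhang et al. (2022), and our pilot estimator extends the convex program of Li and Shkolnik (2024) from diagonal matrices to a general space. Thresholding away sparse effects follows Sun et al. (2012). Using one noisy estimate as an instrument for another follows Angrist and Krueger (1995) and Anatolyev and Mikusheva (2022). The new technical step is a bound on the error of the estimated factors in *every fixed direction*, which remains valid when a constant fraction of the covariance matrix is discarded.

Section 2 gives the model and outlines the procedure. Section 3 contains the estimators, their guarantees and the lower bound, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Notation and set-up

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle H,H'\rangle=\operatorname{Tr}(H^TH')$. The orthogonal projection onto the column space $\operatorname{im}(H)$ is $P_H$, and $P_H^\perp=I-P_H$. The $k$th largest eigenvalue is $\lambda_k$.

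Limits are taken as $n\to\infty$. The dimensions $d,K\ge1$ and a constant $c\ge3$ are fixed and known. We write $a\lesssim a'$ if $a$ is at most a constant multiple of $a'$ for large $n$, where the multiple depends only on quantities declared fixed. All asymptotic statements are uniform over the models satisfying the stated assumptions.

### 2.2. A model for the data and an outline of the procedure

For units $g=1,\dots,p$ we observe
$$y_g=X\beta_g+C\ell_g+e_g\in\mathbb R^n,\qquad \mathbb E(e_g)=0,\quad \operatorname{Cov}(e_g)=V_g. \tag{4}$$
Here $X\in\mathbb R^{n\times d}$ is known, $C\in\mathbb R^{n\times K}$ is unknown, and both are non-random. Let $L\in\mathbb R^{p\times K}$ have rows $\ell_g^T$, and put $D=[X\ C]$. For a positive definite weight matrix $G_g$, the oracle estimator is
$$\tilde\beta_g=\big[(D^TG_g^{-1}D)^{-1}D^TG_g^{-1}y_g\big]_{1:d}.$$
It depends on $C$ only through $\operatorname{im}(C)$. We keep $G_g$ general because a nonparametric $V_g$ cannot be estimated from the single vector $y_g$.

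**Algorithm 1.** Assign the units independently and uniformly to four folds $I_1,\dots,I_4$.

(a) From fold 1, compute $F\in\mathbb R^{n\times K}$ with orthonormal columns that approximately span $\operatorname{im}(C)$.

(b) Given $F$, compute estimates $\hat C_2$ and $\hat C_3$ from folds 2 and 3 separately. Put $\hat D_j=[X\ \hat C_j]$.

(c) For $g\in I_4$, set
$$\hat\beta_g=\big[(\hat D_2^TG_g^{-1}\hat D_3)^{-1}\hat D_2^TG_g^{-1}y_g\big]_{1:d}. \tag{5}$$

(d) Rotate the roles of the folds to obtain $\hat\beta_g$ for the other units.

Regression on a single noisy estimate of $C$ is biased by the square of that estimate's error. In (5), this square is replaced by a product of two conditionally independent errors.

## 3. Estimating the latent covariates and the main effect

### 3.1. A working space for the residual covariance

Let $\mathcal B$ be a known linear space of symmetric $n\times n$ matrices. Let $\Pi$ be the Frobenius-orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal B$, and let $\Pi^\perp H=H-\Pi H$. For a matrix $H$ with $n$ rows, define
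$$\mu(H)=\sup\{\|Bu\|:\ B\in\mathcal B,\ \|B\|_F\le1,\ u\in\operatorname{im}(H),\ \|u\|\le1\}.$$

**Assumption 1.**

(a) The eigenvalues of $n^{-1}D^TD$ lie in $[c^{-1},c]$, and $\|\beta_g\|,\|\ell_g\|\le c$ for all $g$.

(b) $np^{-1}L^TL\succeq\gamma I_K$, where $\gamma>0$.

(c) At most $sp$ of the $\beta_g$ are non-zero.

(d) The $e_g$ are independent, and $\mathbb E\exp(u^Te_g)\le\exp(c\|u\|^2/2)$ for all $u\in\mathbb R^n$.

**Assumption 2.**

(a) $\|\Pi H\|\le c\|H\|$ for all $H$.

(b) $\mu(C)\le 1/(20K)$.

(c) $\|\Pi^\perp V_g\|\le\kappa$ for all $g$.

Assumption 1(d) implies $\|V_g\|\le c$. Assumption 2(b) is an incoherence condition of the kind used by Chandrasekaran et al. (2012). It prevents members of $\mathcal B$ from imitating a change in the factors. Our error bounds involve
$$\epsilon=\Big\{\frac{n(1+\gamma)}{p\gamma^2}\Big\}^{1/2},\qquad \rho=\epsilon+\frac{n^{1/2}\kappa}{\gamma}+\frac{ns}{\gamma}\min(n,\log p)^{1/2}.$$
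The first two terms of $\rho$ tend to zero exactly when (3) holds.

**Proposition 1.** *Under Assumption 1, Assumption 2 holds for large $n$ in each case below. In (b) and (c), suppose also that the rows of $C$ have norm at most $c$.*

*(a) Model (1) holds with $b$ fixed, $B_j$ symmetric, $\|B_j\|\le c$ and $\{n^{-1}\operatorname{Tr}(B_iB_j)\}_{ij}\succeq c^{-1}I_b$. Take $\mathcal B=\operatorname{span}(B_1,\dots,B_b)$ and $\kappa=0$, enlarging $c$ if necessary.*

*(b) Each $V_g$ is block diagonal with respect to known clusters of size at most $n/(400c^3K^2)$. Take $\mathcal B$ to be all symmetric matrices with this pattern, and $\kappa=0$.*

*(c) Each $V_g$ satisfies (2) for a fixed $\alpha>0$. Take $\mathcal B$ to be all symmetric block tridiagonal matrices with consecutive blocks of length $w=\lfloor n/(1200c^3K^2)\rfloor$, the last possibly shorter. Then $\kappa\lesssim n^{-\alpha}$.*

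*(d) Nothing more is known about the $V_g$. Take $\mathcal B=\{0\}$ and $\kappa=c$.*

The space in (c) has dimension of order $n^2$ and does not depend on $\alpha$.

### 3.2. An iterative completion to estimate $C$

For vectors $\bar\beta=(\bar\beta_h)_{h\in I_j}$, let
$$S_j(\bar\beta)=|I_j|^{-1}\sum_{h\in I_j}(y_h-X\bar\beta_h)(y_h-X\bar\beta_h)^T.$$
The component of this matrix in $\mathcal B$ is contaminated by the $V_h$. We discard that component and fill it in from a rank $K$ fit.

**Algorithm 2** (completion on fold $j$).

(a) For $\tau\in\{2^k:k\in\mathbb Z\}$, let $A_\tau$ minimize
$$\tfrac12\|\Pi^\perp\{S_j(0)-A'\}\|_F^2+\tau\|A'\|_*$$
over symmetric $A'$. Put $\Lambda=10^4K^2$. The *pilot* $\check A_j$ is $A_\tau$ for the largest $\tau$ with $\lambda_K(A_\tau)\ge\Lambda\tau$.

(b) Given a symmetric $S$ and an $F\in\mathbb R^{n\times K}$ with orthonormal columns, write
$$U(W)=W(F^TW)^{-1},\qquad R(W)=U(W)W^T.$$
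Starting from $W=\check A_jF$, iterate
$$W\leftarrow\Phi_S(W)=\{\Pi^\perp S+\Pi R(W)\}F.$$
With $W(S)$ the limit, return $\mathcal C_j(S,F)=n^{1/2}U\{W(S)\}$.

**Algorithm 3** (steps (a) and (b) of Algorithm 1).

(a) Let $F_0$ contain the leading $K$ eigenvectors of $\check A_1$. Let $F$ be an orthonormal basis for the column space of $\mathcal C_1\{S_1(0),F_0\}$, and put $D_F=[X\ \ n^{1/2}F]$.

(b) For $j=2,3$, start from $t=c$ and $\bar\beta=0$. While $t\ge c_0(n^{-1}\log p)^{1/2}$:

1. Put $\hat D=[X\ \ \mathcal C_j\{S_j(\bar\beta),F\}]$ and $\check\beta_h=[(D_F^T\hat D)^{-1}D_F^Ty_h]_{1:d}$ for $h\in I_j$.
2. Replace $\bar\beta_h$ by $\check\beta_h\,1\{\|\check\beta_h\|>t/4\}$, and then halve $t$.

Return $\hat C_j=\mathcal C_j\{S_j(\bar\beta),F\}$.

Here $c_0$ is a sufficiently large fixed constant depending on $(c,d,K)$. The procedure does not use $\gamma$, $\kappa$ or $s$. If a step is undefined it returns zero, which happens with vanishing probability under our conditions. Both $\hat C_2$ and $\hat C_3$ estimate the same basis of $\operatorname{im}(C)$, namely
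$$C_*=n^{1/2}C(F^TC)^{-1}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\rho\to0$. Let $\mathcal F$ denote the partition together with the data in fold 1. For $j=2,3$, there is an event $\mathcal G_j$, determined by $\mathcal F$ and fold $j$, such that $\mathbb P(\mathcal G_j)\to1$ and, on $\mathcal G_j$,*
$$\|P_F-P_C\|\lesssim\rho,\qquad \|\hat C_j-C_*\|\lesssim n^{1/2}\rho. \tag{6}$$
*Moreover, for every realization of $\mathcal F$, every unit vector $u\in\mathbb R^n$ and every $2\le q\le p$,*
$$\mathbb E\big\{1_{\mathcal G_j}\|(\hat C_j-C_*)^Tu\|^q\mid\mathcal F\big\}^{1/q}\lesssim\rho+q^{1/2}\epsilon. \tag{7}$$

For fixed $q$, the directional bound (7) is smaller than the overall bound (6) by a factor of $n^{1/2}$. This is why arbitrarily slow convergence of $\rho$ suffices for root-$n$ inference.

### 3.3. Oracle inference on the main effect

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\rho\to0$. Let $G_g$ have eigenvalues in $[c^{-1},c]$. It may be any measurable function of $y_g$ and the matrix $F$ used for unit $g$.*

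*(a) For each $g$,*
$$n^{1/2}\|\hat\beta_g-\tilde\beta_g\|=O_P(\rho).$$
*For this conclusion, unit $g$ need not be counted in Assumption 1(c).*

*(b) If also $\log p\le cn$, then*
$$n^{1/2}\max_{g\le p}\|\hat\beta_g-\tilde\beta_g\|=O_P\{\rho+\epsilon(\log p)^{1/2}\}.$$

Thus $\hat\beta_g$ inherits any root-$n$ limit law of the oracle. If the $V_g$ follow a parametric model, linear or not, we can estimate the efficient weights and the standard errors as well.

**Assumption 3.** The $e_g$ are Gaussian with $V_g=V(v_g)$. Here $v_g$ belongs to a known compact set $\Theta\subseteq\{v\in\mathbb R^b:\|v\|\le c\}$, $b$ is fixed, and $V(\cdot)$ is known. For all $v,v'\in\Theta$, the eigenvalues of $V(v)$ lie in $[c^{-1},c]$ and
$$c^{-1}\|v-v'\|\le n^{-1/2}\|V(v)-V(v')\|_F,\qquad \|V(v)-V(v')\|\le c\|v-v'\|.$$

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\rho\to0$. Put $r_g=P_{D_F}^\perp y_g$, let $\hat v_g$ minimize $\|r_gr_g^T-V(v)\|_F$ over $\Theta$, and take $G_g=V(\hat v_g)$. Let $\hat M_g$ and $M_g$ be the leading $d\times d$ blocks of $(n^{-1}\hat D_3^TG_g^{-1}\hat D_3)^{-1}$ and $(n^{-1}D^TV_g^{-1}D)^{-1}$. Let $\beta_g^{\rm GLS}$ be the generalized least squares estimator that knows both $C$ and $V_g$. Then*
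$$\|G_g-V_g\|+\|\hat M_g-M_g\|+n^{1/2}\|\hat\beta_g-\beta_g^{\rm GLS}\|=o_P(1),$$
*and $n^{1/2}\hat M_g^{-1/2}(\hat\beta_g-\beta_g)$ converges in distribution to $N(0,I_d)$.*

These are the conclusions of MN's Theorem 3, for a different estimator. Their hypotheses imply ours through Proposition 1(a), provided $\|C\|\lesssim n^{1/2}$, a bound that their proof uses implicitly.

Corollary 1 also settles the autoregressive case. Suppose $(V_g)_{ij}=\sigma_g^2\phi_g^{|i-j|}$, with $\sigma_g^2$ in a compact subset of $(0,\infty)$ and $|\phi_g|\le\phi_0<1$. For Gaussian residuals, Assumption 3 follows by bounding row sums and examining the first two diagonals. If $C$ has bounded rows, the space in Proposition 1(c) gives $\kappa\lesssim\phi_0^w$. Since $n^{1/2}\kappa/\gamma\le p^{1/2}\kappa\epsilon$, this term is negligible when $\log p=o(n)$.

### 3.4. How strong the factors must be

Take $d=K=1$ and $n$ even, and fix orthogonal $x,z\in\{-1,1\}^n$. For $0\le\kappa_0\le1/2$, let $\mathcal Q$ consist of the Gaussian models (4) in which:

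- $X=x$, and $C=z+tx$ for some $t\in[0,1]$;
- $|\ell_g|\le1$ for all $g$, and $np^{-1}\sum_g\ell_g^2\ge\gamma$;
- $|\beta_1|\le1$, and $\beta_g=0$ for $g\ge2$;
- $V_1=I_n$, and every entry of every $V_g-I_n$ is at most $\kappa_0/n$ in absolute value.

**Theorem 3.** *Suppose $p\to\infty$ and $\gamma\log p=o(n)$. Take $G_1=I_n$ and put*
$$t_n=\tfrac1{20}\min\big(1,\ n^{-1/2}\epsilon+\kappa_0/\gamma\big).$$
*Then, with the infimum taken over all estimators $T$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal Q}\ \mathbb P\big(|T-\tilde\beta_1|\ge t_n/4\big)\ge 2/5.$$
*The same holds with $\beta_1$ in place of $\tilde\beta_1$.*

For a class $\mathcal V$ of covariance matrices, consider all models satisfying Assumption 1 in which every $V_g\in\mathcal V$ and the rows of $C$ have norm at most $c$. Unit 1 is not counted in Assumption 1(c). Say that *the oracle is attainable* if some estimator $T$ satisfies $n^{1/2}(T-\tilde\beta_1)=o_P(1)$ uniformly over these models, with $G_1=I_n$.

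**Corollary 2.** *Suppose $p\to\infty$, $\log p=o(n^{1/2})$ and $ns(\log p)^{1/2}=o(\gamma)$. For each class below, the oracle is attainable if $\gamma/\gamma_*\to\infty$. For $d=K=1$ and even $n$, it is attainable only if $\gamma/\gamma_*\to\infty$.*

| Class $\mathcal V$ | $\gamma_*$ |
|---|---|
| Arbitrary within the clusters of Proposition 1(b) | $(n/p)^{1/2}+n/p$ |
| Polynomial decay (2) | $n^{1/2-\alpha}+(n/p)^{1/2}+n/p$ |
| Unrestricted | $n^{1/2}+n/p$ |

For example, let $p\gg n$ and $\gamma\asymp1$, the weakest strength considered by MN. In the setting of Corollary 2, the oracle is attainable under (2) precisely when $\alpha>1/2$.

The sparsity condition is within a factor $(\log p)^{1/2}$ of an identification barrier. Suppose $\gamma\le n$ and $sp\ge\lceil p\gamma/n\rceil$. Let $\ell_g=1$ for $g\le\lceil p\gamma/n\rceil$ and $\ell_g=0$ otherwise. Then $C=z$ with $\beta_g=\ell_g$, and $C=z+x$ with $\beta_g=0$, give the same distribution.

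## 4. Discussion

Oracle adjustment for latent factors does not need a parametric model for the sample correlation. In the settings of Corollary 2, variation within the working space leaves the threshold unchanged, while uncertainty of size $\kappa$ outside it adds $n^{1/2}\kappa$.

Several restrictions remain. As in MN's Theorem 3, $K$ is known and the units are independent, so we do not cover the dependence between genes allowed by McKennan (2020). We construct standard errors only under Assumption 3. For nonparametric classes, their construction is a separate problem that the oracle faces too. We do not claim that the logarithm in the sparsity condition is necessary. Lastly, the constants were chosen to shorten the proofs, and we have not studied finite-sample performance.

## Supplementary Material

### S1. Proof of Proposition 1

(a) For $B=\sum_jv_jB_j$, we have $\|B\|\le cb^{1/2}\|v\|\le(bc^3/n)^{1/2}\|B\|_F$. Hence $\mu(C)\to0$, and $\|\Pi H\|\le(bc^3/n)^{1/2}\|H\|_F\le(bc^3)^{1/2}\|H\|$.

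(b) and (c). Here $\Pi$ symmetrizes a matrix and then retains one or three block diagonals. Each block diagonal has norm at most that of the whole matrix, so $\|\Pi H\|\le3\|H\|$.

A unit vector $u=Ca$ has $\|a\|^2\le c/n$, and therefore $u_i^2\le c^3/n$. If the pattern has at most $k$ entries in each row, Cauchy–Schwarz applied row by row gives $\|Bu\|^2\le(kc^3/n)\|B\|_F^2$. In both cases $k\le n/(400c^3K^2)$, so $\mu(C)\le1/(20K)$.

In (c), entries outside the pattern have $|i-j|>w$. Bounding the norm by the largest absolute row sum gives $\|\Pi^\perp V_g\|\le2cw^{-\alpha}/\alpha$.

(d) This follows from $\|V_g\|\le c$. ∎

### S2. Proof of Theorem 1

We begin with two deterministic lemmas. In both, $A$ is positive semi-definite of rank $K$, $\lambda=\lambda_K(A)$, and $\nu(S)=\|\Pi^\perp(S-A)\|$. The first adapts the cone argument of Negahban and Wainwright (2011).

**Lemma S1.** *Suppose $\mu(A)\le1/(15K)$ and $\nu:=\nu\{S_j(0)\}\le\lambda/(8\Lambda)$. Then the pilot exists and $\|\check A_j-A\|_F\le\lambda/4$. Its leading $K$ eigenvectors $F_0$ satisfy $\|P_A^\perp F_0\|\le1/(100K)$.*

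*Proof.* Fix $\tau\ge2\nu$. Put $H=A_\tau-A$, $H_2=P_A^\perp HP_A^\perp$ and $H_1=H-H_2$. Then $H_1$ has rank at most $2K$, and
$$\|A+H\|_*\ge\|A\|_*+\|H_2\|_*-\|H_1\|_*.$$
Comparing the objective at $A_\tau$ and at $A$ gives
$$\|\Pi^\perp H\|_F^2\le2\nu\|H\|_*+2\tau(\|H_1\|_*-\|H_2\|_*)\le\tau(3\|H_1\|_*-\|H_2\|_*). \tag{S1}$$
Thus $\|H_2\|_F\le3(2K)^{1/2}\|H_1\|_F$, and so $\|H\|_F\le5K^{1/2}\|H_1\|_F$.

The map $\mathcal T:H\mapsto H-P_A^\perp HP_A^\perp$ is an orthogonal projection. For $B\in\mathcal B$, we have $\|\mathcal TB\|_F^2\le2\|BP_A\|_F^2\le2K\mu(A)^2\|B\|_F^2$. Therefore
$$\|H_1\|_F\le\|\Pi^\perp H\|_F+(2K)^{1/2}\mu(A)\|H\|_F\le\|\Pi^\perp H\|_F+\tfrac12\|H_1\|_F.$$
With (S1), this yields $\|H_1\|_F^2\le12(2K)^{1/2}\tau\|H_1\|_F$. Hence
$$\|A_\tau-A\|_F\le85K\tau\qquad(\tau\ge2\nu). \tag{S2}$$

The grid point in $(\lambda/(4\Lambda),\lambda/(2\Lambda)]$ exceeds $2\nu$. By (S2) and Weyl's inequality, it satisfies $\lambda_K(A_\tau)\ge\Lambda\tau$. Conversely, any $\tau\ge2\nu$ satisfying that inequality has $\Lambda\tau\le\lambda+85K\tau$. So the selected value $\hat\tau$ exists and lies in $[2\nu,2\lambda/\Lambda]$, and (S2) gives the first bound.

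For the second, $P_A^\perp\check A_jF_0=P_A^\perp(\check A_j-A)F_0$. It follows that
$$\|P_A^\perp F_0\|\le\frac{85K\hat\tau}{\lambda_K(\check A_j)}\le\frac{85K}{\Lambda}\le\frac1{100K}.\qquad∎$$

**Lemma S2.** *Suppose $F$ has orthonormal columns, $\|P_A^\perp F\|\le1/10$ and $\mu(F)\le1/(16K)$. Let*
$$\mathcal W=\{W:\ F^TW\text{ is symmetric},\ \|W-AF\|_F\le\lambda/4\}.$$
*On $\mathcal W$, we have $F^TW\succeq0.74\lambda I_K$ and $\|U(W)\|\le2$. If $S$ is symmetric and $\nu(S)\le\lambda/(8K^{1/2})$, the iterates of $\Phi_S$ converge from any point of $\mathcal W$ to a unique fixed point $W(S)\in\mathcal W$. Further, $W(A)=AF$, and for any two such matrices $S,S'$,*
$$\|U\{W(S)\}-U\{W(S')\}\|\le10K^{1/2}\lambda^{-1}\|\Pi^\perp(S-S')\|. \tag{S3}$$

*Proof.* We have $F^TAF\succeq0.99\lambda I_K$, which gives the first claim. If $O$ is an orthonormal basis of $\operatorname{im}(A)$, then $U(AF)=O(F^TO)^{-1}$ has norm at most $1.01$, and $R(AF)=A$.

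Take $W,W'\in\mathcal W$, and write $U=U(W)$, $U'=U(W')$ and $\delta=W'-W$. Since $(I-UF^T)W=0$,
$$U'-U=(I-UF^T)\delta(F^TW')^{-1}. \tag{S4}$$
Taking $W=AF$ shows that $\|U'\|\le2$ throughout $\mathcal W$. It then follows that $\|U'-U\|\le5\|\delta\|/\lambda$ for every pair.

Next, $H=R(W')-R(W)$ is symmetric and $HF=\delta$. Also $(I-U'F^T)R(W')=0$ and $R(W)(I-FU^T)=0$. Expanding $(I-U'F^T)H(I-FU^T)=0$ gives
$$H=U'\delta^T+\delta U^T-U'(F^T\delta)U^T. \tag{S5}$$
So $\|H\|_F\le8\|\delta\|_F$, whatever the largest eigenvalue of $A$. Consequently
$$\|\Phi_S(W')-\Phi_S(W)\|_F=\|(\Pi H)F\|_F\le K^{1/2}\mu(F)\|H\|_F\le\tfrac12\|\delta\|_F.$$

Finally, $\Phi_S(AF)-AF=\{\Pi^\perp(S-A)\}F$ has Frobenius norm at most $\lambda/8$, and $F^T\Phi_S(W)$ is symmetric. Hence $\Phi_S$ is a contraction of $\mathcal W$ into itself. Subtracting two fixed point equations gives $\|W(S)-W(S')\|_F\le2K^{1/2}\|\Pi^\perp(S-S')\|$, and (S3) follows. ∎

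We now turn to the data. Assumption 1 implies $\gamma\le c^2n$, and
$$n/(p\gamma)\le\epsilon^2,\qquad (n/p)^{1/2}/\gamma\le\epsilon.$$
In particular $\rho\to0$ forces $p\to\infty$.

Put $\tilde\ell_h=(L^TL)^{-1/2}\ell_h$. Then $\sum_h\|\tilde\ell_h\|^2=K$ and $\|\tilde\ell_h\|^2\le c^2\epsilon^2$, so
$$\mathbb E\Big\|\sum_h(1\{h\in I_j\}-\tfrac14)\tilde\ell_h\tilde\ell_h^T\Big\|_F^2\le Kc^2\epsilon^2\to0.$$
With probability tending to one, every fold therefore satisfies $p/8\le|I_j|\le p/2$ and $\sum_{h\in I_j}\ell_h\ell_h^T\succeq L^TL/8$. We condition on such a partition, and take the events $\mathcal G_j$ to be empty otherwise.

Fix a fold $j$ of size $m$. Let $L_j$ and $E_j$ be its loading and residual matrices, $\bar V$ the average of its $V_h$, and $Q$ an orthonormal basis of $\operatorname{im}(L_j)$. Define
$$\Gamma=m^{-1/2}CL_j^TQ,\qquad Z=m^{-1/2}E_j^TQ,$$
$$A=(\Gamma+Z)(\Gamma+Z)^T,\qquad N=m^{-1}E_j^TE_j-\bar V-ZZ^T.$$
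Splitting $I_m=QQ^T+(I_m-QQ^T)$ shows that, at the true effects $\beta$,
$$S_j(\beta)=A+\bar V+N. \tag{S6}$$
Thus every product of signal and noise is absorbed into $A$.

Call $\bar\beta$ *$t$-accurate* if $\|\bar\beta_h-\beta_h\|\le t$ for all $h\in I_j$, and $\bar\beta_h=0$ whenever $\beta_h=0$. The initial value $\bar\beta=0$ is $c$-accurate.

**Lemma S3.** *For unit vectors $u,v$ and $2\le q\le p$,*
$$(\mathbb E\|Z^Tu\|^q)^{1/q}+(\mathbb E|u^TNv|^q)^{1/q}\lesssim(q/p)^{1/2}. \tag{S7}$$
*There is an event $\mathcal E_j$, determined by fold $j$ and of probability tending to one, on which*
$$\|Z\|\lesssim(n/p)^{1/2},\quad\lambda_K(A)\gtrsim\gamma,\quad\|P_A-P_C\|\lesssim\rho,\quad\nu\{S_j(\beta)\}\lesssim\rho\gamma,$$
*and, simultaneously for all $t\le c$ and all $t$-accurate $\bar\beta$,*
$$\|S_j(\bar\beta)-S_j(\beta)\|\lesssim nst. \tag{S8}$$

*Proof.* Each column of $m^{1/2}Z$ satisfies the sub-Gaussian bound in Assumption 1(d). Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) gives, for a constant $c'$ and all $a>0$,
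$$\mathbb P\big[|u^T(m^{-1}E_j^TE_j-\bar V)v|>c'\{(a/m)^{1/2}+a/m\}\big]\le2e^{-a}.$$
Integrating these tails proves (S7). The term $u^TZZ^Tv$ contributes $O(q/p)$ by Cauchy–Schwarz.

A union bound over a $1/4$-net of the unit sphere, of size at most $9^n$, gives
$$\|Z\|\lesssim(n/p)^{1/2},\qquad\|N\|\lesssim(n/p)^{1/2}+n/p$$
with probability tending to one. The same net gives $\mathbb P\{\|e_h\|>c'(n^{1/2}+a)\}\le e^{-a^2}$. Applying Markov's inequality to the sum of the excesses $(\|e_h\|-c'n^{1/2})_+$ shows that
$$\sum_{h\in I_j:\,\beta_h\ne0}\|e_h\|\lesssim spn^{1/2}$$
with probability tending to one. Let $\mathcal E_j$ be the event that these three bounds hold.

We have $\operatorname{im}(\Gamma)=\operatorname{im}(C)$ and $\lambda_K(\Gamma\Gamma^T)\ge\gamma/(4c)$, while $\|Z\|\lesssim\epsilon\gamma^{1/2}$. Hence $\lambda_K(A)\gtrsim\gamma$, and
$$\|P_A-P_C\|=\|P_C^\perp P_A\|\le\|Z\|\lambda_K(A)^{-1/2}\lesssim\epsilon.$$
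By (S6), $\nu\{S_j(\beta)\}\le\kappa+(1+c)\|N\|\lesssim\rho\gamma$. Lastly, the left side of (S8) is at most
$$m^{-1}\sum_{h\in I_j:\,\beta_h\ne0}\big(2t\|X\|\,\|C\ell_h+e_h\|+t^2\|X\|^2\big)\lesssim nst.\qquad∎$$

Decomposing a unit vector along $\operatorname{im}(C)$ and its complement shows that, for any $H$,
$$\mu(H)\le\mu(C)+\|P_C^\perp P_H\|. \tag{S9}$$
On $\mathcal E_j$, for large $n$, we therefore have $\mu(A)\le1/(15K)$. Also $\nu\{S_j(\bar\beta)\}\lesssim\rho\lambda_K(A)$ for every $c$-accurate $\bar\beta$. In particular, Lemma S1 applies.

Consider fold 1 on $\mathcal E_1$. Lemma S1 gives $\|P_C^\perp F_0\|\le1/(80K)$ for large $n$, so $\mu(F_0)\le1/(16K)$. Lemma S2 applies with $F_0$, and the starting point $\check A_1F_0$ lies in $\mathcal W$. By (S3) with $S'=A$, the matrix $\hat U=n^{-1/2}\mathcal C_1\{S_1(0),F_0\}$ satisfies $\|P_C^\perp\hat U\|\lesssim\rho$. Its singular values are at least one because $F_0^T\hat U=I_K$. Hence
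$$\|P_F-P_C\|\lesssim\rho,\qquad\|n^{-1/2}C_*-F\|=\|P_F^\perp n^{-1/2}C_*\|\lesssim\rho. \tag{S10}$$
The singular values of $n^{-1/2}F^TC$ are then bounded away from zero and infinity. So are the eigenvalues of $n^{-1}D_*^TD_*$, where $D_*=[X\ C_*]$.

Now fix a realization of fold 1 in $\mathcal E_1$, so that $F$ is non-random, and let $j\in\{2,3\}$. On $\mathcal E_j$, Lemma S2 applies with this $F$, and $\check A_jF\in\mathcal W$. Let $C^0=\mathcal C_j\{S_j(\beta),F\}$ be the estimate we would obtain if the effects were known. The next lemma is the central step.

**Lemma S4.** *On $\mathcal E_j$, $\|C^0-C_*\|\lesssim n^{1/2}\rho$. For every unit vector $u$ and $2\le q\le p$,*
$$\big\{\mathbb E\,1_{\mathcal E_j}\|(C^0-C_*)^Tu\|^q\big\}^{1/q}\lesssim n^{1/2}\kappa/\gamma+q^{1/2}\epsilon.$$

*Proof.* For a random scalar, vector or matrix $Y$, write $|Y|_q=(\mathbb E\,1_{\mathcal E_j}\|Y\|_F^q)^{1/q}$. Put $W'=W\{S_j(\beta)\}$, $\delta=W'-AF$, $U=U(AF)$ and $U'=U(W')$. Define
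$$\xi=\sup_{\|u\|=1}|u^T\delta|_q.$$
This is finite, since $\|\delta\|_F\le2K^{1/2}\nu\{S_j(\beta)\}\lesssim\rho\gamma$ on $\mathcal E_j$. Minkowski's inequality in $L_{q/2}$, applied to the rows of a non-random matrix $J$, gives
$$|J\delta|_q\le\|J\|_F\,\xi. \tag{S11}$$
With $H=R(W')-A$, the fixed point equation and (S6) give
$$\delta=\{\Pi^\perp(\bar V+N)\}F+(\Pi H)F. \tag{S12}$$

Fix a unit vector $u$ and a column $f$ of $F$. The matrix $B=\Pi(uf^T)$ is non-random and symmetric. Since $\|B\|_F^2=u^TBf\le\mu(F)\|B\|_F$, we have $\|B\|_F\le1/(16K)$. Since $\langle B,J\rangle=u^T(\Pi J)f\le c\|J\|$ for every $J$, we also have $\|B\|_*\le c$.

For the first term of (S12), $|u^T(\Pi^\perp\bar V)f|\le\kappa$ and $u^T(\Pi^\perp N)f=\langle uf^T-B,N\rangle$. The matrix $uf^T-B$ has nuclear norm at most $1+c$. Its singular value decomposition and (S7) therefore give
$$|u^T\{\Pi^\perp(\bar V+N)\}f|_q\lesssim\kappa+(q/p)^{1/2}.$$

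For the second term, $u^T(\Pi H)f=\langle B,H\rangle$. By (S5), on $\mathcal E_j$,
$$|\langle B,H\rangle|\le4K^{1/2}\|B\delta\|_F+4\|B\|_F\|F^T\delta\|_F.$$
By (S11),
$$|\langle B,H\rangle|_q\le8K^{1/2}\|B\|_F\,\xi\le\xi/(2K^{1/2}).$$
Combining the $K$ columns by Minkowski's inequality in $L_{q/2}$ gives $|u^T(\Pi H)F|_q\le\xi/2$. Taking the supremum over $u$ in (S12) and subtracting $\xi/2$, we obtain
$$\xi\lesssim\kappa+(q/p)^{1/2}.$$

It remains to pass from $\delta$ to $C^0=n^{1/2}U'$. By (S4) and (S11),
$$|u^T(U'-U)|_q\lesssim\gamma^{-1}\big(|u^T\delta|_q+|F^T\delta|_q\big)\lesssim\xi/\gamma.$$
Let $U_*=n^{-1/2}C_*$. We have $U=(\Gamma+Z)\{F^T(\Gamma+Z)\}^{-1}$ and $(I-U_*F^T)\Gamma=0$, so
$$U-U_*=(I-U_*F^T)Z\{F^T(\Gamma+Z)\}^{-1}.$$
The first factor is non-random and bounded. The last has norm $\lesssim\gamma^{-1/2}$ on $\mathcal E_j$. Thus (S7) gives $|u^T(U-U_*)|_q\lesssim\{q/(p\gamma)\}^{1/2}$. Adding the two bounds and multiplying by $n^{1/2}$ proves the moment inequality.

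The same identity gives $\|U-U_*\|\lesssim\epsilon$ on $\mathcal E_j$, and (S3) gives $\|U'-U\|\lesssim\rho$. This proves the norm bound. ∎

*Proof of Theorem 1.* Let $\mathcal G_j$ be the subset of $\mathcal E_1\cap\mathcal E_j$ on which, for a sufficiently large constant $c'$,
$$\max_{h\in I_j}\|n^{-1}D_F^Te_h\|\le c'(n^{-1}\log p)^{1/2},\qquad\|n^{-1}D_F^T(C^0-C_*)\|\le n^{-1/2}.$$
Given the partition, $D_F$ is independent of fold $j$. A sub-Gaussian union bound handles the first inequality. Lemma S4 with $q=2$ and Markov's inequality handle the second. Hence $\mathbb P(\mathcal G_j)\to1$.

We show by induction that, on $\mathcal G_j$, $\bar\beta$ is $t$-accurate throughout Algorithm 3(b). This is true initially. If it holds at some stage, then (S3) and (S8) show that $\hat C=\mathcal C_j\{S_j(\bar\beta),F\}$ satisfies
$$\|\hat C-C^0\|\lesssim n^{3/2}st/\gamma. \tag{S13}$$
In particular, $n^{-1}D_F^T\hat D$ is within $O(\rho)$ of $n^{-1}D_*^TD_*$ and has a bounded inverse.

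Write $y_h=D_*\theta_h+e_h$, where $\theta_h$ stacks $\beta_h$ and $n^{-1/2}F^TC\ell_h$ and is bounded. Then
$$\check\beta_h-\beta_h=\big[(D_F^T\hat D)^{-1}D_F^T\{(D_*-\hat D)\theta_h+e_h\}\big]_{1:d}.$$
Consequently, for a constant $c_1$ that does not depend on $c_0$,
$$\max_{h\in I_j}\|\check\beta_h-\beta_h\|\le c_1\big\{(n^{-1}\log p)^{1/2}+nst/\gamma\big\}.$$
If $c_0\ge8c_1$ and $n$ is large, this is at most $t/4$ whenever the loop runs. Thresholding then sets every null effect to zero and leaves every error at most $t/2$. This completes the induction.

At termination, $t\le\min\{c,c_0(n^{-1}\log p)^{1/2}\}$, so (S13) gives $\|\hat C_j-C^0\|\lesssim\rho$. Together with Lemma S4 and (S10), this proves (6) and (7). ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Label the folds so that $g\in I_4$. The construction of $\mathcal G_2$ and $\mathcal G_3$ used sparsity only in folds 1–3, so unit $g$ need not be counted.

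Write $G=G_g$ and $\Delta_j=\hat D_j-D_*$, and let
$$\tilde\theta=(D_*^TG^{-1}D_*)^{-1}D_*^TG^{-1}y_g,\qquad\tilde r=y_g-D_*\tilde\theta.$$
The first $d$ coordinates of $\tilde\theta$ form $\tilde\beta_g$. On $\mathcal G_2\cap\mathcal G_3$, we have
$$\|\tilde\theta\|\lesssim n^{-1/2}\|y_g\|,\qquad\|\tilde r\|\lesssim\|y_g\|,\qquad\|\hat D_2\|\lesssim n^{1/2}.$$
By (6), $\hat J=n^{-1}\hat D_2^TG^{-1}\hat D_3$ has a bounded inverse there. Since $D_*^TG^{-1}\tilde r=0$,
$$\hat\beta_g-\tilde\beta_g=n^{-1}\big[\hat J^{-1}\big(\Delta_2^TG^{-1}\tilde r-\hat D_2^TG^{-1}\Delta_3\tilde\theta\big)\big]_{1:d}.$$

Condition on $\mathcal F$ and $y_g$. This fixes $G$, $\tilde r$ and $\tilde\theta$, and leaves the conditional law of folds 2 and 3 unchanged. For the first term, apply (7) to fold 2 in the direction $G^{-1}\tilde r$. For the second, condition on fold 2 as well, and apply (7) to fold 3 along each column of $G^{-1}\hat D_2$. We obtain
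$$\mathbb E\big\{1_{\mathcal G_2\cap\mathcal G_3}\|n^{1/2}(\hat\beta_g-\tilde\beta_g)\|^q\mid\mathcal F,y_g\big\}^{1/q}\lesssim(\rho+q^{1/2}\epsilon)\,n^{-1/2}\|y_g\|. \tag{S14}$$
Taking $q=2$ and using $\|y_g\|=O_P(n^{1/2})$ proves (a).

If $\log p\le cn$, the tail bound for $\|e_g\|$ in the proof of Lemma S3 gives $\max_g\|y_g\|\lesssim n^{1/2}$ with probability tending to one. Take $q=\max(2,\log p)$ in (S14), restrict to $\|y_g\|\lesssim n^{1/2}$, and bound the maximum of the $q$th powers by their sum. This costs a factor $p^{1/q}\le e$. Markov's inequality and a union bound over the four rotations prove (b). ∎

*Proof of Corollary 1.* By (S10), and because $F$ is independent of $e_g$,
$$\|r_g-e_g\|\le\|P_F^\perp C\ell_g\|+\|P_{D_F}e_g\|=o_P(n^{1/2}).$$
Hence $\|r_gr_g^T-e_ge_g^T\|_*=o_P(n)$. The definition of $\hat v_g$ now gives
$$n^{-1}\|V(\hat v_g)-V_g\|_F^2\le2\sup_{v\in\Theta}n^{-1}\big|\langle e_ge_g^T-V_g,\,V(v)-V_g\rangle\big|+o_P(1).$$
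For fixed $v$, the normalized inner product has mean zero and variance $O(n^{-1})$. It is Lipschitz in $v$ with constant $cn^{-1}(\|e_g\|^2+\operatorname{Tr}V_g)=O_P(1)$. A finite net of $\Theta$ shows that the supremum is $o_P(1)$. By Assumption 3, $\hat v_g-v_g=o_P(1)$ and $\|G_g-V_g\|=o_P(1)$. With (6), this also gives $\|\hat M_g-M_g\|=o_P(1)$, since $M_g$ is unchanged when $D$ is replaced by $D_*$.

The oracle estimator with weight $V(v)$ equals $\beta_g+a(v)^Te_g$, where $a(v)$ consists of the first $d$ columns of $V(v)^{-1}D\{D^TV(v)^{-1}D\}^{-1}$. We have $n^{1/2}\|a(v)-a(v')\|\lesssim\|v-v'\|$. Each coordinate of $n^{1/2}a(v)^Te_g$ is thus a Gaussian process on a subset of $\mathbb R^b$ whose increments have standard deviation $\lesssim\|v-v'\|$. Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.3) gives
$$\mathbb E\sup_{v\in\Theta:\,\|v-v_g\|\le\eta}n^{1/2}\|\{a(v)-a(v_g)\}^Te_g\|\lesssim\eta\qquad(\eta>0).$$
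Since $\hat v_g$ is consistent, $n^{1/2}(\tilde\beta_g-\beta_g^{\rm GLS})=o_P(1)$. Theorem 2(a) transfers this to $\hat\beta_g$.

Finally, $n^{1/2}(\beta_g^{\rm GLS}-\beta_g)\sim N(0,M_g)$, and the eigenvalues of $M_g$ are bounded away from zero and infinity. Slutsky's theorem completes the proof. ∎

### S4. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Write $t=t_n$. We compare two priors. Under both, $\ell_1=1$, $V_1=I_n$, and for $g\ge2$ we take $\beta_g=0$ and independent $\ell_g\sim N(0,2\gamma/n)$. Because $\gamma\log p=o(n)$ and $p\to\infty$, the loadings satisfy the constraints of $\mathcal Q$ with probability tending to one. The priors differ as follows:
$$H_0:\ C=z,\ \beta_1=t;\qquad\qquad H_1:\ C=z+tx,\ \beta_1=0.$$
In both cases $y_1\sim N(z+tx,I_n)$, independently of the other units. Put
$$\Sigma_t=I_n+(2\gamma/n)(z+tx)(z+tx)^T.$$
By the definition of $t_n$, one of two cases occurs.

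*Case 1: $t\le\kappa_0/(10\gamma)$.* For $g\ge2$, take $V_g=I_n+\Sigma_t-\Sigma_0$ under $H_0$, and $V_g=I_n$ under $H_1$. The entries of $\Sigma_t-\Sigma_0$ are at most $6\gamma t/n\le\kappa_0/n$ in absolute value, so these covariances are positive definite and allowed in $\mathcal Q$. Under both priors, $y_2,\dots,y_p$ are independent $N(0,\Sigma_t)$. The two marginal laws of the data coincide.

*Case 2: $t\le\epsilon/(10n^{1/2})$.* Take every $V_g=I_n$, and put $a=2\gamma t^2/(1+2\gamma)$. Since $\log(1+a)\ge a-a^2/2$ and $t\le1$,
$$2\,\mathrm{KL}\{N(0,\Sigma_t)\,\|\,N(0,\Sigma_0)\}=2\gamma t^2-\log(1+a)\le\frac{6\gamma^2t^2}{1+\gamma}.$$
The divergence between the marginal laws of the data is at most $3nt^2/\epsilon^2\le0.03$. By Pinsker's inequality, their total variation distance is less than $1/8$.

The oracle estimator is $x^Ty_1/n$ under $H_0$, and $x^Ty_1/n-tz^Ty_1/n$ under $H_1$. Since $z^Ty_1/n\sim N(1,n^{-1})$, these two statistics differ by more than $t/2$ with probability tending to one. On that event, no value of $T$ is within $t/4$ of both. The two error probabilities therefore sum to at least $7/8-o(1)$, and one of them is at least $7/16-o(1)$.

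Each prior gives $\mathcal Q$ probability tending to one, which proves the first claim. The second follows in the same way, because the two values of $\beta_1$ differ by $t$. ∎

*Proof of Corollary 2.* Sufficiency follows from Proposition 1 and Theorem 2(a).

For necessity, take $\kappa_0=0$, $n^{-\alpha}/2$ and $1/2$ for the three classes, respectively. The covariances in $\mathcal Q$ then belong to $\mathcal V$. In $\mathcal Q$, the matrix $n^{-1}D^TD$ has determinant one and trace at most three, the entries of $C$ are at most two in absolute value, and $\|V_g\|\le3/2$. So $\mathcal Q$ is contained in the class of models under consideration.

Suppose $\gamma/\gamma_*$ is bounded along a subsequence. On that subsequence $\gamma=O(n^{1/2}+n/p)$, so $\gamma\log p=o(n)$ and Theorem 3 applies. Moreover $\epsilon+n^{1/2}\kappa_0/\gamma$, and hence $n^{1/2}t_n$, is bounded away from zero. The oracle is therefore not attainable. ∎
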